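\documentclass{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\seff}{\sigma_{\rm eff}}
\DeclareMathOperator{\Score}{Score}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\dv}{div}

\title{Distribution-free whitening of matrix gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kronecker-factored whitening methods are derived from Gaussian models of the gradient. We show that rotational symmetry is enough. We consider $m\times n$ gradient noise $R^{1/2}ZC^{1/2}$, where $m\ge n\ge3$, the factors $R,C$ are unknown, and $Z$ has any density invariant under left and right orthogonal transformations. No moments are assumed. Our method replaces the singular values of each whitened sample by the square roots of the zeros of a Laguerre polynomial. For bounded aspect ratio it learns both factors online, up to scale and to relative spectral error $\eps$, from $O((\log\kappa+\eps^{-2})\log(m/\eps))$ samples, where $\kappa$ is their condition number. This is within logarithmic terms of the lower bound for Gaussian noise. In the same model, the row update of Shampoo, KL-Shampoo or the Matrix Normal method can need $m-1$ samples, whatever scalar weights or norm clipping it uses. The same singular values give a descent direction whose effective noise level never exceeds that of the raw gradient by more than a factor $m/(m-1)$. Up to scale, no other fixed singular values, including those of Muon, have this property. Finally, we analyze the resulting optimizer, which maps this direction back through the factors, on losses that are smooth in the geometry of slowly varying factors. For $m\ge2n$ we prove a finite-time stationarity bound that depends on the law of $Z$ only through its median singular value. For every shape and a fixed noise law, we asymptotically match or improve the standard bound of SGD preconditioned with the true factors, up to $m/(m-1)$, for a truncated squared gradient norm.
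\end{abstract}

\section{Introduction}

A whitening method fits a distribution to the stochastic gradients and uses the fit to rescale its steps. Let $\ell(W)$ be a loss with a matrix parameter $W\in\R^{m\times n}$, and write a stochastic gradient as
\begin{equation}\label{eq:intro}
G=\nabla\ell(W)+R^{1/2}ZC^{1/2},\qquad R\succ0,\quad C\succ0.
\end{equation}
\citet{pgo} take $Z$ to have independent Gaussian entries. From this Matrix Normal model they derive an online estimate of $R$ and $C$, the MN optimizer, and a preconditioned version of Muon. They also point out that the gradients of language models are not Gaussian. They ask whether other distributions could be used, whether these could be matched to the gradients, and what becomes of Muon under heavier tails.

Here we give one method for all the densities that share the rotational symmetry of the Gaussian. To explain it, write a whitened gradient as $X=U\diag(\sigma)V^\top$ with $\sigma_1\ge\dots\ge\sigma_n$. Under rotational symmetry, the only unknown part of the law of $Z$ is the law of its singular values. The MN method keeps the singular values, so one large spike can dominate its estimate. Muon sets them all to one, after which a square matrix is orthogonal and its Gram matrices say nothing about the factors. We keep their \emph{order} and nothing else:
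\begin{equation}\label{eq:score}
\Score(X)=U\diag(a)V^\top,
\end{equation}
where the \emph{scores} $a_1>\dots>a_n\ge0$ are fixed in advance. This is a spectral version of replacing observations by their ranks.

We begin in Section~\ref{sec:model} with the model, and show that the usual remedy for heavy tails is not enough. If samples are only reweighted by scalars, the row factor can make almost no progress until it has seen $m-1$ of them.

Section~\ref{sec:whiten} contains our main result. Factor updates that use~\eqref{eq:score} reach constant relative spectral accuracy after $O(\log m\log(2\kappa))$ samples when the aspect ratio is bounded, where $\kappa$ is the condition number of the factors. The bound is the same for every noise law in the model, and the law may change at each step. The factors may also drift slowly, and a small fraction of the samples may be arbitrary.

In Section~\ref{sec:scores} we ask how much signal is lost by discarding the singular values. When the $a_i^2$ are Laguerre zeros, the effective noise level is at most $m/(m-1)$ times that of the raw gradient, for every law in the model. These scores are the unique minimax choice, up to scale.

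Section~\ref{sec:conv} combines the two results into convergence guarantees for nonconvex losses that are smooth in the geometry of the factors. The guarantee is nonasymptotic for $m\ge2n$, and asymptotic, with an explicit constant and a fixed noise law, for all shapes. The optimizer we analyze multiplies its direction by the whitening matrices a second time, so it is scaled like a natural gradient method. The estimation theorem does not depend on this choice.

\paragraph{Background.}
Our starting point is the work of \citet{pgo}, together with Shampoo \citep{shampoo}, KL-Shampoo \citep{klshampoo} and Muon \citep{muon}. For Gaussian data, \citet{forw} proved nearly optimal bounds, free of the condition number, for the batch maximum likelihood estimate of the factors. The standard robust alternatives extend the estimator of \citet{tyler} by giving each matrix one scalar weight \citep{wiesel,soloveychik}. To our knowledge, no earlier estimator was known to come within logarithmic terms of the Gaussian sample complexity for all rotation-invariant densities. Our efficiency result is a spectral analogue of the theorem of \citet{chernoff} on normal scores. Appendix~\ref{app:background} discusses related work further.

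\section{A Matrix Elliptical model for the gradients}\label{sec:model}

Throughout, $m\ge n\ge3$ and $\rho=m/n$ is the aspect ratio. Wide matrices are handled by transposing.

\begin{definition}
A random matrix $Z\in\R^{m\times n}$ is \emph{spherical} if it has a Lebesgue density and $UZV$ has the same law as $Z$ for all orthogonal $U$ and $V$. We then call $R^{1/2}ZC^{1/2}$ \emph{Matrix Elliptical}.
\end{definition}

These classical laws \citep{dawid} include the Matrix Normal, matrix $t$ and matrix Cauchy distributions. They also include the following model of minibatch noise in a linear layer:
\[
\sum_{b=1}^{B}\tau_b\,\delta_bx_b^\top,\qquad \delta_b\sim\mathcal N(0,R),\quad x_b\sim\mathcal N(0,C),\quad B\ge n.
\]
Here the vectors are independent of each other and of the weights, and the weights $\tau_b\ne0$ have any joint law. A few large weights produce a few large singular values.

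\paragraph{Centering.}
The noise need not have a mean, so we do not center with a moving average. Instead we split each batch in two. We assume that, given the past, the half-batch gradients $G_t'$ and $G_t''$ are independent draws from~\eqref{eq:intro} with a spherical $Z$. Then
\begin{equation}\label{eq:model}
G_t:=\frac{G_t'+G_t''}{2}=\nabla\ell(W_t)+R_t^{1/2}Z_tC_t^{1/2},
\qquad
X_t:=\frac{G_t'-G_t''}{2}=R_t^{1/2}Z_t^-C_t^{1/2},
\end{equation}
where $Z_t$ and $Z_t^-$ have the same spherical law. This law and the factors $R_t,C_t$ may depend on the past.

\paragraph{Measuring the error.}
Only the shapes of the factors are identifiable, since their scales can be moved into $Z_t$. We therefore use
\[
d(R,R')=\log\cond\bigl(R^{-1/2}R'R^{-1/2}\bigr),
\]
where $\cond$ is the ratio of the extreme eigenvalues. Thus $d(R,R')\le\eps$ means that $uR\preceq R'\preceq ue^{\eps}R$ for some $u>0$. This controls every direction, however small its variance.

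\paragraph{Scalar weights.}
When applied to the centered samples $X_t$, the row updates of Shampoo, KL-Shampoo and one-sweep MN all have the form
\begin{equation}\label{eq:reweight}
\hat R_{t+1}=b_t\hat R_t+w_tX_tK_tX_t^\top,\qquad \hat R_1=I,
\end{equation}
where $K_t\succ0$ is determined by the past. Norm clipping, and scalar Student $t$ or Tyler weights, let $w_t$ depend on $X_t$. None of these changes is enough.

\begin{proposition}[Scalar weights need a linear number of samples]\label{prop:lower}
Consider any rule~\eqref{eq:reweight}, where $b_t>0$ and $w_t\ge0$ may depend on $X_t$ and on the past. For every $\kappa\ge2$ there are constant factors with $\cond(R)=\kappa$ and $C=I$, and bounded spherical noise whose law depends on the past, such that almost surely
\[
d(\hat R_t,R)\ge\log(\kappa/2)\qquad\text{for all }t<m.
\]
\end{proposition}

The proofs of all our results are in the appendices.

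\section{Whitening with spectral scores}\label{sec:whiten}

From now on, $a_1^2>\dots>a_n^2$ are the zeros of the generalized Laguerre polynomial $L_n^{(m-n-1)}$, and $a_i\ge0$. We explain this choice in Section~\ref{sec:scores}. By Lemma~\ref{lem:laguerre},
\[
\|a\|^2=N:=n(m-1),\qquad a_1^2\le4m.
\]
If the singular value decomposition in~\eqref{eq:score} is not unique, any measurable choice can be used.

\subsection{Algorithm}

We store whitening matrices $A_t$ and $B_t$, which represent the estimates $\hat R_t=(A_t^\top A_t)^{-1}$ and $\hat C_t=(B_t^\top B_t)^{-1}$. Algorithm~\ref{alg:me} gives the resulting ME (Matrix Elliptical) method. Each step uses two singular value decompositions and no matrix inverse. The exponentials are read off from the second decomposition. Their exponents are traceless, so $\det A_t=\det B_t=1$.

\begin{algorithm}[ht]
\caption{ME method}\label{alg:me}
\begin{algorithmic}[1]
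\Require Initial point $W_1$, step sizes $\eta_t\ge0$, gain $\alpha>0$
\State Initialize $A_1\gets I_m$ and $B_1\gets I_n$
\For{$t=1,2,\dots$}
\State $G_t\gets(G_t'+G_t'')/2$, \quad $X_t\gets(G_t'-G_t'')/2$
\State $W_{t+1}\gets W_t-\eta_tA_t^\top\Score(A_tG_tB_t^\top)B_t$
\State $Y_t\gets\Score(A_tX_tB_t^\top)$, \quad $P_t\gets Y_tY_t^\top/(4m)$, \quad $Q_t\gets Y_t^\top Y_t/(4m)$
\State $A_{t+1}\gets\exp\bigl(-\frac\alpha2(P_t-\frac{\tr P_t}{m}I_m)\bigr)A_t$ \Comment{row factor}
\State $B_{t+1}\gets\exp\bigl(-\frac\alpha2(Q_t-\frac{\tr Q_t}{n}I_n)\bigr)B_t$ \Comment{column factor}
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Learning the factors}

Let $\kappa=\max\{\cond R_1,\cond C_1\}$ and $\err_t=\max\{d(\hat R_t,R_t),d(\hat C_t,C_t)\}$.

\begin{theorem}[Distribution-free whitening]\label{thm:main}
There is a universal constant $c\in(0,1)$ with the following property. Let $\eps,\delta\in(0,1]$ and
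\[
0<\alpha\le\frac{c\,\eps^2}{\rho\log(m/(\eps\delta))}.
\]
Let $R_t$ and $C_t$ be determined by the past, and suppose that at every step:
\begin{enumerate}
\item[(i)] given the past, the law of $X_t$ is within total variation distance $c\eps/\rho$ of the law of $R_t^{1/2}ZC_t^{1/2}$ for some spherical $Z$;
\item[(ii)] $d(R_{t+1},R_t)$ and $d(C_{t+1},C_t)$ are at most $c\alpha\eps/\rho$.
\end{enumerate}
Then
\[
\Prob(\err_t>\eps)\le\delta\qquad\text{for every }t\ge\frac{\rho}{c\alpha}\log\frac{2\kappa}{\eps}.
\]
If the factors are constant, a piecewise constant gain gives the same conclusion after
\[
O\Bigl(\rho^2\bigl(\log\kappa+\eps^{-2}\bigr)\log\frac{m}{\eps\delta}\Bigr)\quad\text{steps.}
\]
\end{theorem}

Even for Gaussian noise with $C$ known, small error $\eps$ requires $\Omega(\rho/\eps^2)$ samples \citep{forw}. For bounded aspect ratio, allowing every spherical law therefore costs only logarithmic terms. The estimates can also be used in the Whitened Momentum step of \citet{pgo}. Indeed, the square root is operator monotone, so $\err_t\le\eps$ implies
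\[
d\bigl((\hat C_t\otimes\hat R_t)^{-1/2},(C_t\otimes R_t)^{-1/2}\bigr)\le\eps.
\]

The reason the tails do not matter is the following. If a sample is stretched slightly in one direction, its leading singular vectors turn toward that direction. For two squared singular values $\lambda>\lambda'$, the rate of turning is proportional to
\[
\frac{\lambda+\lambda'}{\lambda-\lambda'}\ \ge\ 1.
\]
This lower bound holds however far apart the singular values are. Ordered singular vectors thus reveal an error in the whitening at a rate that no noise law can make small. The argument for the row factor uses only invariance on the left, so it is valid however inaccurate the column factor is. This is why the result is global.

\paragraph{Relation to MN and KL-Shampoo.}
In whitened coordinates, these methods move the row factor from $I$ toward a multiple of $XX^\top$, where $X$ is the whitened sample. To first order in $\alpha$ and up to scale, the ME method does the same with $\Score(X)$ in place of $X$. The gain $\alpha$ plays the role of $1-\beta$.

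\paragraph{Relation to Muon.}
Constant scores turn $\Score$ into the polar factor. The step in Algorithm~\ref{alg:me} then whitens, orthogonalizes and maps back, as Mousse does \citep{mousse}. The MN-Muon method of \citet{pgo} does not map back. We do, because it makes the expected step a descent direction.

\section{Choosing the scores}\label{sec:scores}

Suppose the factors are known, and we observe $M+Z$ with a weak signal $M$. For spherical $Z$, the derivative of $\Score$ at $Z$ averages to $\gamma$ times the identity, where
\[
\gamma=\frac{1}{mn}\E\bigl[\dv\Score(Z)\bigr]\in(0,\infty].
\]
The output of $\Score$ always has Frobenius norm $\|a\|$. After dividing by $\gamma$, it acts like a gradient estimate with \emph{effective noise level}
\[
\seff(a,Z)=\|a\|/\gamma.
\]
The corresponding level for the raw gradient is $(\E\|Z\|_F^2)^{1/2}$, which may be infinite. Theorem~\ref{thm:sharp} will show that $\seff$ takes its place in the convergence bound.

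\begin{theorem}[Laguerre scores are minimax]\label{thm:scores}
For the Laguerre scores $a$ and every spherical $Z$, with singular values $\sigma(Z)$,
\begin{equation}\label{eq:cs}
\seff(a,Z)\ \le\ \frac{m}{m-1}\left(\E\frac{\|a\|}{\langle a,\sigma(Z)\rangle}\right)^{-1}\ \le\ \frac{m}{m-1}\bigl(\E\|Z\|_F^2\bigr)^{1/2}.
\end{equation}
The middle term is always finite. For any nonzero scores $a_1'\ge\dots\ge a_n'\ge0$,
\begin{equation}\label{eq:unique}
\sup_{Z}\frac{\seff(a',Z)}{(\E\|Z\|_F^2)^{1/2}}\ \ge\ \frac{m}{m-1}\cdot\frac{\|a\|\,\|a'\|}{\langle a,a'\rangle},
\end{equation}
where the supremum is over bounded spherical $Z$. Hence the multiples of $a$ are the only minimizers of the worst-case ratio.
\end{theorem}

The gain over the raw gradient can be arbitrarily large. For example, $\seff$ stays bounded when $\sigma_1(Z)$ is sent to infinity and the other singular values are held fixed. For large square matrices, the numbers $a_i/\sqrt n$ follow the quarter-circle law, as do the rescaled singular values of a Gaussian matrix. The map $\Score$ thus gives every gradient a Gaussian-looking spectrum. In this limit, the right side of~\eqref{eq:unique} for the constant scores of Muon is $3\pi/8\approx1.18$.

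\section{Convergence of the ME method}\label{sec:conv}

We now let the factors depend on the iterate, and measure smoothness in the geometry they define. Let $\|\cdot\|$ be either the spectral or the Frobenius norm, and write $\|D\|_W=\|R(W)^{1/2}DC(W)^{1/2}\|$.

\begin{assumption}\label{ass}
The model~\eqref{eq:model} holds with $R_t=R(W_t)$ and $C_t=C(W_t)$, normalized to have determinant one. The loss is differentiable and $0<\Delta:=\ell(W_1)-\inf\ell<\infty$. There are $L>0$ and $K\ge0$ such that, whenever $K\|D\|_W\le1$,
\begin{gather*}
\ell(W+D)\le\ell(W)+\langle\nabla\ell(W),D\rangle+\tfrac L2\|D\|_W^2,\\
d\bigl(R(W+D),R(W)\bigr)\le K\|D\|_W,\qquad d\bigl(C(W+D),C(W)\bigr)\le K\|D\|_W.
\end{gather*}
\end{assumption}

Constant factors correspond to $K=0$. We use $t_0$ warmup steps with $\eta_t=0$, followed by $T$ steps with $\eta_t=\eta$. Sums over $t$ below run over these $T$ steps. Stationarity is measured by the whitened gradient
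\[
M_t=R_t^{-1/2}\nabla\ell(W_t)C_t^{-1/2}.
\]
For $s>0$ define
\[
H_s(M)=\sum_{i=1}^n\Bigl(\sqrt{s^2+\sigma_i(M)^2}-s\Bigr).
\]
This behaves like $\|M\|_F^2/(2s)$ for a weak signal, and like the nuclear norm for a strong one.

\begin{theorem}[Finite-time rate without moments]\label{thm:finite}
Let $m\ge2n$, and let Assumption~\ref{ass} hold for the spectral norm. Suppose that at every step, given the past, $\sigma_{\lceil n/2\rceil}(Z_t)\le s$ with probability at least $1/2$. For $\delta\in(0,1]$ and the constant $c$ of Theorem~\ref{thm:main}, set
\[
\alpha=\frac{c}{\rho\log(mT/\delta)},\qquad t_0=\Bigl\lceil\frac{\rho\log(2\kappa)}{c\alpha}\Bigr\rceil,\qquad \eta=\frac1{a_1}\sqrt{\frac{\Delta}{LT}},
\]
and suppose that $3K\sqrt{\Delta/(LT)}\le c\alpha/\rho$. Then there is an event $\mathcal G$ of probability at least $1-\delta$ such that
\[
\E\Bigl[\mathbf 1_{\mathcal G}\,\frac1T\sum_tH_s(M_t)\Bigr]\le C_0\sqrt{\frac{L\Delta}{T}},
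\]
where $C_0$ is a universal constant.
\end{theorem}

Nearly half of the singular values of the noise may be arbitrarily large at every step, and all of them may be on half of the steps. The condition number $\kappa$ enters only through the length of the warmup. For Gaussian noise we can take $s$ of order $(\E\|Z\|_F^2/n)^{1/2}$, and a loss with Frobenius constant $L_F$ has $L\le nL_F$. For weak signals we then recover the order of the SGD bound. The next result recovers its constant as well.

\begin{theorem}[Asymptotic constant]\label{thm:sharp}
Let $m\ge n\ge3$, and let Assumption~\ref{ass} hold for the Frobenius norm. Suppose that, given the past, every $Z_t$ has the law of one fixed spherical $Z$. Set
\[
\alpha=(\log T)^{-2},\qquad t_0=\lceil(\log T)^3\rceil,\qquad\eta=\sqrt{2\Delta/(LNT)}.
\]
For every $\bar\sigma>\seff(a,Z)$ there is an $r>0$ such that, for all sufficiently large $T$,
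\[
\frac1T\sum_t\E\min\bigl\{\|M_t\|_F^2,r^2\bigr\}\le\bar\sigma\sqrt{\frac{2L\Delta}{T}}.
\]
\end{theorem}

For comparison, suppose the factors are constant and known, and run SGD with the step $-\eta R^{-1}G_tC^{-1}$. The standard analysis \citep{ghadimi} bounds the average of $\E\|M_t\|_F^2$ by
\[
(1+o(1))\bigl(\E\|Z\|_F^2\bigr)^{1/2}\sqrt{2L\Delta/T}.
\]
By~\eqref{eq:cs}, the ME method has at most $m/(m-1)$ times this leading constant, without knowing the factors, the noise law or its scale. Its constant remains finite when the variance does not.

\section{Conclusions, limitations and future work}

Within the Matrix Elliptical model, Kronecker whitening does not require choosing a tail. The ordered singular vectors of the gradients are enough to learn both factors at nearly the Gaussian rate, and to take steps with essentially no loss of efficiency.

Rotational symmetry is still a real assumption. It excludes skewed noise and independent heavy-tailed entries, and the density requirement excludes rank-deficient noise. Our convergence theorems concern a step without momentum that is mapped back through the factors, so they do not cover MN-Muon. The finite-time theorem also leaves out square and nearly square layers.

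Finally, our analysis is in exact arithmetic and we report no experiments. Singular value decompositions are slow on GPUs. A practical version would need to approximate $\Score$ by matrix multiplications, as Muon does for the polar factor.

\begin{thebibliography}{99}\small
\bibitem[Araki(1990)]{araki} H.~Araki. On an inequality of Lieb and Thirring. \emph{Letters in Mathematical Physics}, 1990.
\bibitem[Auderset et~al.(2008)]{auderset} C.~Auderset, C.~Mazza, and E.~Ruh. Grassmannian estimation. arXiv preprint, 2008.
\bibitem[Cardoso and Laheld(1996)]{cardoso} J.-F. Cardoso and B.~Laheld. Equivariant adaptive source separation. \emph{IEEE Transactions on Signal Processing}, 1996.
\bibitem[Chernoff and Savage(1958)]{chernoff} H.~Chernoff and I.~R. Savage. Asymptotic normality and efficiency of certain nonparametric test statistics. \emph{Annals of Mathematical Statistics}, 1958.
\bibitem[Dawid(1977)]{dawid} A.~P. Dawid. Spherical matrix distributions and a multivariate model. \emph{Journal of the Royal Statistical Society B}, 1977.
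\bibitem[Deb et~al.(2021)]{deb} N.~Deb, B.~B. Bhattacharya, and B.~Sen. Pitman efficiency lower bounds for multivariate distribution-free tests based on optimal transport. arXiv:2104.01986, 2021.
\bibitem[Eschenhagen et~al.(2026)]{eschenhagen} R.~Eschenhagen, A.~Cai, T.-H. Lee, and H.-J.~M. Shi. Clarifying Shampoo: Adapting spectral descent to stochasticity and the parameter trajectory. arXiv:2602.09314, 2026.
\bibitem[Franks and Moitra(2020)]{franksmoitra} C.~Franks and A.~Moitra. Rigorous guarantees for Tyler's M-estimator via quantum expansion. \emph{COLT}, 2020.
\bibitem[Franks et~al.(2021)]{forw} C.~Franks, R.~Oliveira, A.~Ramachandran, and M.~Walter. Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. arXiv:2110.07583, 2021.
\bibitem[Gastwirth and Wolff(1968)]{gastwirth} J.~L. Gastwirth and S.~S. Wolff. An elementary method for obtaining lower bounds on the asymptotic power of rank tests. \emph{Annals of Mathematical Statistics}, 1968.
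\bibitem[Ghadimi and Lan(2013)]{ghadimi} S.~Ghadimi and G.~Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM Journal on Optimization}, 2013.
\bibitem[Gupta et~al.(2018)]{shampoo} V.~Gupta, T.~Koren, and Y.~Singer. Shampoo: Preconditioned stochastic tensor optimization. \emph{ICML}, 2018.
\bibitem[Hajek(1982)]{hajek} B.~Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. \emph{Advances in Applied Probability}, 1982.
\bibitem[Hallin et~al.(2006)]{hallin} M.~Hallin, H.~Oja, and D.~Paindaveine. Semiparametrically efficient rank-based inference for shape II. Optimal R-estimation of shape. \emph{Annals of Statistics}, 2006.
\bibitem[Jakoveti\'c et~al.(2023)]{jakovetic} D.~Jakoveti\'c et al. Nonlinear gradient mappings and stochastic optimization: A general framework with applications to heavy-tail noise. \emph{SIAM Journal on Optimization}, 2023.
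\bibitem[Jordan et~al.(2024)]{muon} K.~Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.
\bibitem[Kovalev(2025)]{kovalev} D.~Kovalev. SGD with adaptive preconditioning: Unified analysis and momentum acceleration. arXiv:2506.23803, 2025.
\bibitem[Li(2018)]{psgd} X.-L. Li. Preconditioned stochastic gradient descent. \emph{IEEE Transactions on Neural Networks and Learning Systems}, 2018.
\bibitem[Lin et~al.(2025)]{klshampoo} W.~Lin et al. Understanding and improving Shampoo and SOAP via Kullback--Leibler minimization. arXiv:2509.03378, 2025.
\bibitem[Liu et~al.(2026)]{bregman} B.~Liu, W.~Zhou, C.~Zhao, H.~Zhang, B.~Kong, F.~Dangel, and W.~Lin. How Bregman divergences shape Shampoo. arXiv:2610.08534, 2026.
\bibitem[Parshakova et~al.(2026)]{pgo} T.~Parshakova, R.~M. Gower, and P.~Orenstein. Stochastic optimization methods through statistical whitening. arXiv:2610.24839, 2026.
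\bibitem[Polyak and Tsypkin(1980)]{polyak} B.~T. Polyak and Ya.~Z. Tsypkin. Robust pseudogradient adaptation algorithms. \emph{Automation and Remote Control}, 1980.
\bibitem[Soloveychik and Trushin(2016)]{soloveychik} I.~Soloveychik and D.~Trushin. Gaussian and robust Kronecker product covariance estimation: Existence and uniqueness. \emph{Journal of Multivariate Analysis}, 2016.
\bibitem[Szeg\H{o}(1975)]{szego} G.~Szeg\H{o}. \emph{Orthogonal Polynomials}. American Mathematical Society, fourth edition, 1975.
\bibitem[Thompson et~al.(2020)]{thompson} G.~Z. Thompson, R.~Maitra, W.~Q. Meeker, and A.~F. Bastawros. Classification with the matrix-variate-$t$ distribution. \emph{Journal of Computational and Graphical Statistics}, 2020.
\bibitem[Tyler(1987)]{tyler} D.~E. Tyler. A distribution-free M-estimator of multivariate scatter. \emph{Annals of Statistics}, 1987.
\bibitem[Wiesel(2012)]{wiesel} A.~Wiesel. Geodesic convexity and covariance estimation. \emph{IEEE Transactions on Signal Processing}, 2012.
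\bibitem[Xie et~al.(2025)]{xie} S.~Xie, T.~Wang, S.~Reddi, S.~Kumar, and Z.~Li. Structured preconditioners in adaptive optimization: A unified analysis. arXiv:2503.10537, 2025.
\bibitem[Zhang et~al.(2026)]{mousse} Zhang et al. Mousse: Rectifying the geometry of Muon with curvature-aware preconditioning. arXiv preprint, 2026.
\end{thebibliography}

\appendix

\section{Extended background}\label{app:background}

\paragraph{Kronecker-factored optimizers.}
\citet{eschenhagen} and \citet{bregman} study how the choice of factor estimate shapes the Shampoo update. The unified convergence analyses of \citet{xie} and \citet{kovalev} assume finite variance, and cover one-sided but not two-sided Kronecker preconditioners. Updating a whitening matrix multiplicatively, without inverses, goes back to \citet{cardoso}. It was developed for Kronecker preconditioners by \citet{psgd}.

\paragraph{Robust estimation of shape.}
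For a single column, our row update would be an online form of Tyler's estimator, for which \citet{franksmoitra} proved finite-sample bounds. The estimator of \citet{auderset} uses the column space of each sample, whereas we use its whole ordered family of singular subspaces. Likelihood methods for the matrix $t$ distribution \citep{thompson} use matrix weights that depend on the current sample. They fall outside Proposition~\ref{prop:lower}, and they are built for a specific family of tails.

\paragraph{Ranks and nonlinear gradient maps.}
Multivariate rank methods order the observations in a sample, by their radii \citep{hallin} or by optimal transport \citep{deb}. We order the singular values inside one observation. Our proof of~\eqref{eq:cs} follows the idea of the short proof of the Chernoff--Savage inequality by \citet{gastwirth}, with Stieltjes' relation for Laguerre zeros replacing Gaussian integration by parts. Passing gradients through a bounded monotone map to handle symmetric noise is due to \citet{polyak}; see also \citet{jakovetic}.

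\section{Derivations and proofs of Section~\ref{sec:model}}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Take $R=\diag(1/\kappa,1,\dots,1)$ and $\theta=1/(m\kappa)$. The proposition concerns the samples $X_t=R^{1/2}Z_t^-$ fed to~\eqref{eq:reweight}, as does Theorem~\ref{thm:main}. Given the past, let $Z_t^-$ be uniform on the set
\[
\bigl\{Z:\ \|Z\|_F<1,\ \ \cond(K_t)\,\sigma_2(Z)^2<\theta\,\sigma_1(Z)^2\bigr\}.
\]
This set is open, nonempty and orthogonally invariant, so $Z_t^-$ is spherical. The second eigenvalue of $Z_t^-K_t(Z_t^-)^\top$ is at most $\theta$ times the first.

Unrolling~\eqref{eq:reweight} gives
\[
S:=R^{-1/2}\hat R_tR^{-1/2}=uR^{-1}+\sum_{j<t}S_j,
\]
where $u>0$ and $S_j$ is a nonnegative multiple of $Z_j^-K_j(Z_j^-)^\top$. Let $\lambda$ be the largest eigenvalue among the $S_j$, with $\lambda=0$ if $t=1$. Then $\lambda_{\max}(S)\ge\max\{u\kappa,\lambda\}$.

For $t<m$, there is a unit vector orthogonal to $e_1$ and to a leading eigenvector of each $S_j$. Testing $S$ on it gives $\lambda_{\min}(S)\le u+m\theta\lambda$. Hence $\lambda_{\min}(S)/\lambda_{\max}(S)\le1/\kappa+m\theta=2/\kappa$.
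\end{proof}

Note that this construction specifies the law of the centered samples directly. We do not claim that this particular law arises as a difference of two independent half-batches.

\section{Derivations and proofs of Section~\ref{sec:whiten}}

\subsection{The Laguerre scores}

\begin{lemma}\label{lem:laguerre}
The Laguerre scores satisfy
\begin{equation}\label{eq:stieltjes}
a_i=\sum_{j\ne i}\Bigl(\frac1{a_i-a_j}+\frac1{a_i+a_j}\Bigr)+\frac{m-n}{a_i},
\end{equation}
where the last term is omitted if $m=n$. Moreover $\|a\|^2=N$ and $a_1^2\le4m$, and $a_n\ge a_1/10$ if $m\ge2n$. The eigenvalues of $P_t$, and those of $Q_t$, lie in $[0,1]$ and have empirical variance at least $\nu:=1/(72\rho)$.
\end{lemma}

\begin{proof}
Let $q=m-n-1$ and $z_i=a_i^2$. We use standard facts from \citet[Chapters 5 and 6]{szego}. The zeros $z_i$ are simple and positive, except that $z_n=0$ when $q=-1$. The polynomial solves $zy''+(q+1-z)y'+ny=0$. Evaluating this equation at $z_i$ gives
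\begin{equation}\label{eq:zeros}
z_i=\sum_{j\ne i}\frac{2z_i}{z_i-z_j}+m-n.
\end{equation}
Dividing by $a_i$ gives~\eqref{eq:stieltjes}. If $a_i=0$, both sides of~\eqref{eq:stieltjes} vanish.

Summing~\eqref{eq:zeros} gives $\sum_iz_i=N$. Multiplying it by $z_i$ and summing gives $\sum_iz_i^2=(m+n-2)N$.

The $z_i$ are the eigenvalues of the symmetric tridiagonal matrix with diagonal entries $2k+q+1$ for $0\le k<n$ and off-diagonal entries $\sqrt{k(k+q)}$ for $1\le k<n$. Row $k$ sums to at most $2(2k+q+1)\le4m$, so $a_1^2\le4m$. For $q\ge0$, the Gershgorin interval of row $k$ lies above
\[
\tfrac12\bigl(\sqrt{k+q}-\sqrt k\bigr)^2+\tfrac12\bigl(\sqrt{k+1+q}-\sqrt{k+1}\bigr)^2\ge\bigl(\sqrt{m-1}-\sqrt n\bigr)^2.
\]
If $m\ge2n\ge6$, it follows that $a_n\ge(\sqrt{5/6}-\sqrt{1/2})\sqrt m\ge\sqrt m/5\ge a_1/10$.

Finally, the eigenvalues of $Q_t$ are $z_i/(4m)$, and $P_t$ has $m-n$ further zeros. By the two sums above, their variances are respectively
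\[
\frac{(m-1)(n-1)}{16m^2}\qquad\text{and}\qquad\frac{N}{16m^3}\Bigl(m+n-2-\frac Nm\Bigr)\ge\frac{n(m-1)(m-2)}{16m^3}.
\]
Both are at least $n/(72m)$ because $m\ge n\ge3$.
\end{proof}

\subsection{Ordered singular vectors detect the whitening error}

The next two lemmas share the following setting. Let $(k,k')$ be $(m,n)$ or $(n,m)$. Let $Z\in\R^{k\times k'}$ have a density, and suppose that $UZ$ has the law of $Z$ for every orthogonal $U$. For a fixed $x\in\R^k$, put
\[
X=\diag(e^{x_1/2},\dots,e^{x_k/2})Z.
\]
Let $\lambda_1\ge\dots\ge\lambda_k$ be the eigenvalues of $XX^\top$, with orthonormal eigenvectors $v_1,\dots,v_k$. Let $b_l=a_l^2/(4m)$ for $l\le n$ and $b_l=0$ for $l>n$. Define
\[
P=\sum_lb_lv_lv_l^\top,\qquad y_i=\E P_{ii},\qquad
w_{ij}=\E\Bigl[(P_{ii}-P_{jj})^2+\sum_{l\ne i,j}(P_{il}^2+P_{jl}^2)\Bigr].
\]

\begin{lemma}[Rotation inequality]\label{lem:rotation}
If $i\ne j$ and $x_i\ge x_j$, then
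\[
y_i-y_j\ge\tanh\Bigl(\frac{x_i-x_j}{2}\Bigr)\,w_{ij}.
\]
\end{lemma}

\begin{proof}
Let $h=(x_i-x_j)/2$, $\Omega=e_ie_j^\top-e_je_i^\top$ and $J=e_ie_j^\top+e_je_i^\top$. Replace $Z$ by $e^{\theta\Omega}Z$. This gives a closed loop $X_\theta$, $0\le\theta\le2\pi$, each point of which has the law of $X$. Along the loop,
\[
\frac{d}{d\theta}X_\theta=(\cosh h\,\Omega+\sinh h\,J)X_\theta.
\]

\emph{Step 1: The matrix $P$ is smooth along the loop.}
The rank is constant along the loop, and almost surely full. Full-rank matrices with a repeated singular value form a semialgebraic set of codimension two. This is because real symmetric matrices with a repeated eigenvalue have codimension two, and taking the smaller Gram matrix is a submersion at full rank. The loops through this set therefore sweep out a Lebesgue null set. Almost surely, then, $\lambda_1>\dots>\lambda_n>0$ for all $\theta$, and $P$ is a smooth periodic function of $\theta$.

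\emph{Step 2: Its derivative.}
Write $\Gamma=X_\theta X_\theta^\top$, and let $[\cdot,\cdot]$ be the commutator. Then
\[
\dot\Gamma=\cosh h\,[\Omega,\Gamma]+\sinh h\,(J\Gamma+\Gamma J).
\]
First-order perturbation theory gives
\[
v_p^\top\dot Pv_q=\frac{b_p-b_q}{\lambda_p-\lambda_q}\,v_p^\top\dot\Gamma v_q\quad\text{if }\lambda_p\ne\lambda_q,
\]
and $v_p^\top\dot Pv_q=0$ otherwise. In the latter case $b_p=b_q$. The first term of $\dot\Gamma$ thus contributes $\cosh h\,[\Omega,P]$ to $\dot P$. Since $\tr(J[\Omega,P])=-2(P_{ii}-P_{jj})$,
\[
\frac d{d\theta}\tr(JP)=-2\cosh h\,(P_{ii}-P_{jj})
+\sinh h\sum_{p,q:\,\lambda_p\ne\lambda_q}(b_p-b_q)\frac{\lambda_p+\lambda_q}{\lambda_p-\lambda_q}(v_p^\top Jv_q)^2.
\]
The sequences $b$ and $\lambda$ are ordered in the same way. Each coefficient in the sum is therefore at least $|b_p-b_q|\ge(b_p-b_q)^2$, and the sum is at least
\[
\|[J,P]\|_F^2=2(P_{ii}-P_{jj})^2+2\sum_{l\ne i,j}(P_{il}^2+P_{jl}^2).
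\]

\emph{Step 3: Integration.}
The derivative integrates to zero around the loop. Since $h\ge0$,
\[
2\cosh h\int_0^{2\pi}(P_{ii}-P_{jj})\,d\theta\ge\sinh h\int_0^{2\pi}\|[J,P]\|_F^2\,d\theta.
\]
Both integrands are bounded, and their laws do not depend on $\theta$. Taking expectations proves the claim.
\end{proof}

\begin{lemma}[Drift of the extreme eigenvalues]\label{lem:drift}
Let $\omega=\max_ix_i-\min_ix_i>0$. For $p>0$, let $\pi^\pm$ be the probability vectors with $\pi_i^\pm\propto e^{\pm px_i}$. Then
\[
\sum_i(\pi_i^+-\pi_i^-)y_i\ge\frac\nu8\tanh\frac\omega8-2ke^{-p\omega/4}.
\]
\end{lemma}

\begin{proof}
Adding a constant to $x$ changes neither $P$ nor $\pi^\pm$, so assume $\min_ix_i=0$. Define the index sets
\[
\mathcal U=\{x_l\ge\omega/2\},\quad\mathcal L=\{x_l<\omega/2\},\quad
\mathcal U'=\{x_l\ge3\omega/4\},\quad\mathcal L'=\{x_l\le\omega/4\}.
\]
Write $\bar y(\cdot)$ for the average of $y$ over a set. Put $D=\bar y(\mathcal U')-\bar y(\mathcal L')$ and $\tau=\tanh(\omega/8)$.

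\emph{Step 1: Reduction to $D$.}
By Lemma~\ref{lem:rotation}, $y_l\in[0,1]$ is nondecreasing in $x_l$. Chebyshev's sum inequality then shows that the $\pi^+$-weighted average of $y$ on $\mathcal U'$ is at least $\bar y(\mathcal U')$. Similarly, its $\pi^-$-weighted average on $\mathcal L'$ is at most $\bar y(\mathcal L')$. The mass of $\pi^+$ outside $\mathcal U'$, and that of $\pi^-$ outside $\mathcal L'$, are each at most $ke^{-p\omega/4}$. It remains to prove $D\ge\nu\tau/8$.

\emph{Step 2: The $w$'s cannot all be small.}
Fix $i\in\mathcal U'$ and $j\in\mathcal L'$. Set $u_l=w_{il}$ for $l\in\mathcal L$ and $u_l=w_{jl}$ for $l\in\mathcal U$. For every $l$ we have
\[
\E(P_{ll}-P_{ii})^2\le2u_l+2w_{ij}.
\]
The sum defining $u_l$ contains every squared off-diagonal entry of row $l$ except one: $P_{li}^2$ if $l\in\mathcal L$, or $P_{lj}^2$ if $l\in\mathcal U$. These missing entries have total expectation at most $w_{ij}+2\E P_{ij}^2$. Since $k\ge3$, there is an index $l\ne i,j$, and it satisfies $\E P_{ij}^2\le u_l$. Adding the diagonal and off-diagonal entries gives
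\begin{equation}\label{eq:spread}
k\nu\le\E\|P-P_{ii}I\|_F^2\le5\sum_lu_l+3kw_{ij}.
\end{equation}
The first inequality holds because the eigenvalues of $P$ have variance at least $\nu$.

\emph{Step 3: Averaging.}
For each pair of indices appearing in $u_l$ or $w_{ij}$, the values of $x$ differ by at least $\omega/4$. Average over $i\in\mathcal U'$ and $j\in\mathcal L'$, and apply Lemma~\ref{lem:rotation}. The average of $\tau w_{ij}$ is at most $D$. The average of $\tau\sum_lu_l$ is at most
\[
|\mathcal L|\bigl(\bar y(\mathcal U')-\bar y(\mathcal L)\bigr)+|\mathcal U|\bigl(\bar y(\mathcal U)-\bar y(\mathcal L')\bigr)\le kD,
\]
because $\bar y(\mathcal L)\ge\bar y(\mathcal L')$ and $\bar y(\mathcal U)\le\bar y(\mathcal U')$. Now~\eqref{eq:spread} gives $\nu\tau\le8D$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
We treat the row factor. The column factor follows by transposition, with the same constants. Let $S_t=A_tR_tA_t^\top$ and $\omega_t=\log\cond S_t=d(\hat R_t,R_t)$. Set
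\[
g=\frac{\nu\eps}{700},\qquad p=\frac8\eps\log\frac{2m}{g},\qquad
\psi(S)=\frac1p\log\bigl(\tr S^p\,\tr S^{-p}\bigr),\qquad\psi_t=\psi(S_t).
\]
Then $\omega_t\le\psi_t\le\omega_t+\eps/4$. Since $\rho\le m$, we have $p=O(\eps^{-1}\log(m/\eps))$. For a small enough universal $c$, the hypotheses therefore give $2p\alpha\le g$, a total variation distance of at most $g/2$ in (i), and a drift of at most $\alpha g$ in (ii).

\emph{Step 1: One update.}
The function $\psi$ is scale invariant. If every eigenvalue of $S$ is multiplied by a number in $[u,ue^\zeta]$, then $\psi$ changes by at most $\zeta$.

Up to scale, the update of $A_t$ replaces $S_t$ by $S'=e^{-\alpha P_t/2}S_te^{-\alpha P_t/2}$. This multiplies each ordered eigenvalue by a number in $[e^{-\alpha},1]$. Replacing $R_t$ by $R_{t+1}$ then changes $\psi$ by at most $\alpha g$. Hence
\begin{equation}\label{eq:increment}
|\psi_{t+1}-\psi_t|\le2\alpha.
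\end{equation}

For a finer bound we use the Araki--Lieb--Thirring inequality \citep{araki}: $\tr(BAB)^p\le\tr(B^pA^pB^p)$ for $A,B\succ0$ and $p\ge1$. It gives
\[
\tr(S')^{\pm p}\le\tr\bigl(S_t^{\pm p}e^{\mp p\alpha P_t}\bigr).
\]
Also $e^{\mp p\alpha P_t}\preceq I\mp p\alpha P_t+p^2\alpha^2I$, because $p\alpha\le1$. Choose an orthonormal basis in which $S_t=\diag(e^{x_i})$. Using $\log(1+u)\le u$, we obtain
\begin{equation}\label{eq:onestep}
\psi_{t+1}-\psi_t\le-\alpha\xi_t+2p\alpha^2+\alpha g,\qquad
\xi_t:=\sum_i(\pi_i^+-\pi_i^-)(P_t)_{ii}\in[-1,1].
\end{equation}

\emph{Step 2: Expected decrease.}
Condition on the past, and first suppose that $X_t=R_t^{1/2}ZC_t^{1/2}$ with $Z$ spherical. Write $A_tR_t^{1/2}=S_t^{1/2}O$ with $O$ orthogonal. Then
\[
A_tX_tB_t^\top=S_t^{1/2}\bigl(OZC_t^{1/2}B_t^\top\bigr).
\]
Whatever $B_t$ is, the matrix in parentheses has a density and is invariant on the left. Thus Lemma~\ref{lem:drift} applies. If $\psi_t\ge3\eps/4$, then $\omega_t\ge\eps/2$, and the conditional mean of $\xi_t$ is at least
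\[
\frac\nu8\tanh\frac\eps{16}-2me^{-p\eps/8}\ge5g-g.
\]
Passing to the actual law in (i) lowers this mean by at most $g$. By~\eqref{eq:onestep},
\begin{equation}\label{eq:negative}
\E[\psi_{t+1}-\psi_t\mid\text{past}]\le-\alpha g\qquad\text{whenever }\psi_t\ge3\eps/4.
\end{equation}

\emph{Step 3: A tail bound.}
We use the exponential drift argument of \citet{hajek}. Let $\lambda=g/(8\alpha)$. Combining~\eqref{eq:increment} and~\eqref{eq:negative} with $e^u\le1+u+u^2$ for $|u|\le1$ gives, for every value of $\psi_t$,
\[
\E[e^{\lambda\psi_{t+1}}\mid\text{past}]\le(1-g^2/16)\,e^{\lambda\psi_t}+2e^{3\lambda\eps/4}.
\]
Iterate this for $u\ge2(\omega_t+\eps/4)/(\alpha g)$ steps, so that $(1-g^2/16)^ue^{\lambda\psi_t}\le1$. Conditionally on the past at time $t$, Markov's inequality gives
\begin{equation}\label{eq:stage}
\Prob(\omega_{t+u}>\eps)\le\frac{33}{g^2}\exp\Bigl(-\frac{g\eps}{32\alpha}\Bigr)\le\frac{\eps\delta}{8}.
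\end{equation}
For the last inequality, note that $1/g=O(m/\eps)$, and that $g\eps/(32\alpha)$ exceeds any given multiple of $\log(m/(\eps\delta))$ when $c$ is small enough.

\emph{Step 4: Halving the error.}
Let $\eps_j=\min\{1,2^j\eps\}$ for $j=\lceil\log_2(1/\eps)\rceil,\dots,0$. The hypotheses for $\eps$ imply those for each $\eps_j$, so we can apply~\eqref{eq:stage} with these accuracies in turn.

The first stage starts from $\omega_1\le\log\kappa$ and needs $O(\rho(1+\log\kappa)/\alpha)$ steps. Each later stage starts from an error of at most $2\eps_j$ and needs $O(\rho/\alpha)$ steps. The last stage can be extended to any later time. The total number of steps needed is $O(\rho\alpha^{-1}\log(2\kappa/\eps))$. Since $\sum_j\eps_j\le3$, the failure probability for both factors together is at most $3\delta/4$. Decreasing $c$ if necessary proves the first claim.

For constant factors, (ii) holds for every gain. In stage $j$ we can then use the largest gain allowed for $\eps_j$. The first stage takes $O(\rho^2(1+\log\kappa)\log(m/\delta))$ steps, and stage $j$ takes $O(\rho^2\eps_j^{-2}\log(m/(\eps\delta)))$ steps. Summing proves the second claim.
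\end{proof}

\section{Derivations and proofs of Section~\ref{sec:scores}}\label{app:scores}

\subsection{The score map and its derivative}

Let $\phi(X)=\sum_ia_i\sigma_i(X)$. By von Neumann's trace inequality, $\phi(X)$ is the maximum of $\langle Y,X\rangle$ over matrices $Y$ with singular values $a$, and $Y=\Score(X)$ attains it. Hence $\phi$ is convex and $\Score(X)$ is a subgradient. In particular, $\Score$ is a monotone map.

Near a matrix with distinct positive singular values $\sigma_i$, the map $\Score$ is smooth and commutes with orthogonal transformations on both sides. To compute its derivative we may take $X$ diagonal. Diagonal perturbations leave $\Score$ unchanged. For skew-symmetric $\Omega,\Omega'$, the perturbation $\Omega X-X\Omega'$ produces $\Omega\Score(X)-\Score(X)\Omega'$. Taking rotations of single coordinate planes, we find that the derivative has $n$ zero eigenvalues, together with the $N$ eigenvalues
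\begin{equation}\label{eq:eigs}
\frac{a_i-a_j}{\sigma_i-\sigma_j}\ \ \text{and}\ \ \frac{a_i+a_j}{\sigma_i+\sigma_j}\quad(i<j),\qquad\qquad\frac{a_i}{\sigma_i}\quad(m-n\text{ times for each }i).
\end{equation}
Their sum is $\dv\Score(X)$. These facts hold for any nonincreasing nonnegative scores.

If $U$ and $V$ are independent Haar orthogonal matrices, the entries of $U^\top MV$ are uncorrelated, with second moment $\|M\|_F^2/(mn)$. Thus, for spherical $Z$,
\begin{equation}\label{eq:gain}
\E\langle M,\nabla^2\phi(Z)[M]\rangle=\gamma\|M\|_F^2.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:scores}}

\begin{proof}
For the Laguerre scores, the $N$ numbers in~\eqref{eq:eigs} are positive. Collecting the coefficient of each $\sigma_i$ and using~\eqref{eq:stieltjes}, their reciprocals sum to
\[
\sum_i\sigma_i\Bigl[\sum_{j\ne i}\Bigl(\frac1{a_i-a_j}+\frac1{a_i+a_j}\Bigr)+\frac{m-n}{a_i}\Bigr]=\langle a,\sigma\rangle.
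\]
By Cauchy--Schwarz, $\dv\Score(Z)\ge N^2/\langle a,\sigma(Z)\rangle$. Taking expectations, with $\|a\|^2=N$ and $mn/N=m/(m-1)$, gives the first inequality in~\eqref{eq:cs}. The expectation there is positive, so its reciprocal is finite. The second inequality follows from $\langle a,\sigma(Z)\rangle\le\|a\|\,\|Z\|_F$ and Jensen's inequality.

For~\eqref{eq:unique}, consider the scores $a'$ at a matrix with singular values $\sigma=a$. Collecting the coefficient of each $a_i'$ and using~\eqref{eq:stieltjes} again, the numbers in~\eqref{eq:eigs} sum to $\langle a,a'\rangle$. This sum is continuous at $\sigma=a$. That remains true for $m=n$, since then no term divides by $\sigma_n$ alone.

Let $Z$ be uniform on $\{\|\sigma(Z)-a\|<u\}$ and send $u\to0$. The ratio in~\eqref{eq:unique} tends to
\[
\frac{mn\,\|a'\|}{\langle a,a'\rangle\,\|a\|}=\frac m{m-1}\cdot\frac{\|a\|\,\|a'\|}{\langle a,a'\rangle}.
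\]
This exceeds $m/(m-1)$ unless $a'$ is a multiple of $a$.
\end{proof}

\section{Derivations and proofs of Section~\ref{sec:conv}}

\subsection{Alignment with the gradient}

Call a square matrix \emph{$\eps$-orthogonal} if its singular values lie in $[e^{-\eps/2},e^{\eps/2}]$. For spherical $Z$ and fixed invertible $E\in\R^{m\times m}$ and $F\in\R^{n\times n}$, write $\tilde M=EMF$, $\tilde Z=EZF$ and
\[
\Phi(M,E,F)=\E\langle\tilde M,\Score(\tilde M+\tilde Z)\rangle.
\]
Since $\Score$ is odd almost everywhere and $-Z$ has the law of $Z$,
\begin{equation}\label{eq:sym}
\Phi(M,E,F)=\tfrac12\E\langle\tilde M,\Score(\tilde Z+\tilde M)-\Score(\tilde Z-\tilde M)\rangle.
\end{equation}
The integrand in~\eqref{eq:sym} is nonnegative by monotonicity. We need a global and a local lower bound on $\Phi$.

\begin{lemma}[Global alignment]\label{lem:global}
Let $m\ge2n$, let $E,F$ be $1$-orthogonal, and suppose that $\sigma_{\lceil n/2\rceil}(Z)\le s$ with probability at least $1/2$. Then, for every $M$,
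\[
\Phi(M,E,F)\ge\frac{a_1}{320e^2}H_s(M).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: Reduction to the nuclear norm.}
Both $\phi$ and $\phi-a_n\|\cdot\|_*$ are convex and even. By the subgradient inequality and the symmetry of $Z$,
\[
\Phi\ge\E\bigl[\phi(\tilde Z+\tilde M)-\phi(\tilde Z)\bigr]
\ge\frac{a_n}{2}\E\bigl[\|\tilde Z+\tilde M\|_*+\|\tilde Z-\tilde M\|_*-2\|\tilde Z\|_*\bigr].
\]
The differences inside these expectations are bounded, so no moments are needed.

Let $\Pi$ be the orthogonal projector onto the complement of the range of $\tilde Z$. The reflection $I-2\Pi$ preserves the nuclear norm, and it sends $\tilde Z-\tilde M$ to $\tilde Z-\tilde M+2\Pi\tilde M$. The triangle inequality then gives
\begin{equation}\label{eq:nuclear}
\Phi\ge a_n\E\bigl[\|\tilde Z+\Pi\tilde M\|_*-\|\tilde Z\|_*\bigr].
\end{equation}

\emph{Step 2: Removing $E$ and $F$.}
We use the identity $\int_0^\infty\log\frac{y^2+u^2}{y^2+v^2}\,dy=\pi(u-v)$ for $u,v\ge0$. Since $\Pi\tilde Z=0$, the difference in~\eqref{eq:nuclear} equals
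\[
\frac1\pi\int_0^\infty\log\frac{\det(y^2I+\tilde Z^\top\tilde Z+\tilde M^\top\Pi\tilde M)}{\det(y^2I+\tilde Z^\top\tilde Z)}\,dy\ \ge0.
\]
Let $\Pi_0$ project onto the complement of the range of $Z$. For any vector $v$,
\[
\|\Pi Ev\|=\min_w\|E(v-Zw)\|\ge e^{-1/2}\|\Pi_0v\|.
\]
Therefore
\[
\tilde M^\top\Pi\tilde M\succeq e^{-1}F^\top M^\top\Pi_0MF,\qquad
y^2I+\tilde Z^\top\tilde Z\preceq e\,F^\top(y^2I+Z^\top Z)F.
\]
The ratio $\det(A+Q)/\det A$ increases with $Q\succeq0$ and decreases with $A\succ0$. After cancelling $F$, the ratio in the integral is thus at least
\[
\det\bigl(I+e^{-2}\Pi_0M(y^2I+Z^\top Z)^{-1}M^\top\Pi_0\bigr).
\]
Let $\Pi_1$ project onto the right singular vectors of $Z$ with indices at least $\lceil n/2\rceil$. On the event $\sigma_{\lceil n/2\rceil}(Z)\le s$, we have $(y^2I+Z^\top Z)^{-1}\succeq\Pi_1/(y^2+s^2)$. Integrating in $y$ shows that, on this event, the difference in~\eqref{eq:nuclear} is at least $H_s(e^{-1}\Pi_0M\Pi_1)$.

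\emph{Step 3: Averaging over the singular vectors.}
Given the singular values of $Z$, the projectors $\Pi_0$ and $\Pi_1$ are independent and uniformly distributed. Their ranks are at least $m/2$ and $n/2$. The conditional mean of $\Pi_0M\Pi_1$ is therefore $\theta M$ for some $\theta\in[1/4,1]$.

The function $H_s$ is convex, since $H_s(M)+ns$ is the nuclear norm of $M$ stacked on $sI_n$. Also $H_s(uM)\ge u^2H_s(M)$ for $u\in[0,1]$, by concavity of the square root. Jensen's inequality gives $\Phi\ge\frac12a_nH_s(M)/(16e^2)$, and $a_n\ge a_1/10$ by Lemma~\ref{lem:laguerre}.
\end{proof}

\begin{lemma}[Local alignment]\label{lem:local}
Fix a spherical $Z$ and $0<\gamma'<\gamma$. There are $r,\eps>0$ such that, for all $\eps$-orthogonal $E,F$ and all $M$,
\[
\Phi(M,E,F)\ge\gamma'\min\{\|M\|_F^2,r^2\}.
\]
\end{lemma}

\begin{proof}
The value of $\Phi$ is unchanged if we multiply $E$ on the left, or $F$ on the right, by an orthogonal matrix. We may therefore take $E$ and $F$ positive definite.

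Consider sequences $E_k\to I$, $F_k\to I$ and $M_k=u_kD_k$, where $u_k\downarrow0$, $\|D_k\|_F=1$ and $D_k\to D$. Almost surely, $\Score$ is smooth near $Z$. The quantity averaged in~\eqref{eq:sym}, including the factor $\frac12$ and divided by $u_k^2$, then converges to $\langle D,\nabla^2\phi(Z)[D]\rangle$. Fatou's lemma and~\eqref{eq:gain} give
\[
\liminf_k\Phi(M_k,E_k,F_k)/u_k^2\ge\gamma.
\]
By compactness of the unit sphere, the claim holds for $\|M\|_F\le r$ once $r$ and $\eps$ are small enough.

Monotonicity of $\Score$ makes $u\mapsto\Phi(uD,E,F)/u$ nondecreasing. Hence $\Phi\ge\gamma'r\|M\|_F\ge\gamma'r^2$ when $\|M\|_F\ge r$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:finite} and~\ref{thm:sharp}}

\begin{proof}
\emph{Step 1: Descent until the first estimation failure.}
Fix $\eps\in(0,1]$, and let $\tau$ be the first time $t>t_0$ with $\err_t>\eps$. The event $\{t<\tau\}$ is determined before step $t$. Consider the modified run with $\eta_t=0$ for $t\ge\tau$. It agrees with the actual run up to time $\tau$.

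For $t_0<t<\tau$, the matrices $E_t=A_tR_t^{1/2}$ and $F_t=C_t^{1/2}B_t^\top$ have determinant one, so $\err_t\le\eps$ makes them $\eps$-orthogonal. Moreover $A_tG_tB_t^\top=E_t(M_t+Z_t)F_t$. Let $\bar a=a_1$ for the spectral norm and $\bar a=\sqrt N$ for the Frobenius norm. The step $D_t=W_{t+1}-W_t$ satisfies
\[
\|D_t\|_{W_t}\le e^\eps\eta\bar a,\qquad
\E[\langle\nabla\ell(W_t),D_t\rangle\mid\text{past}]=-\eta\,\Phi(M_t,E_t,F_t),
\]
where $\Phi$ is computed with the conditional law of $Z_t$. Suppose that
\begin{equation}\label{eq:slow}
Ke^\eps\eta\bar a\le c\alpha\eps/\rho.
\end{equation}
Then Assumption~\ref{ass} applies to every step of the modified run, and this run satisfies (i) and (ii) of Theorem~\ref{thm:main}. Summing the smoothness inequality and taking expectations gives
\begin{equation}\label{eq:descent}
\frac1T\sum_t\E\bigl[\mathbf 1_{t<\tau}\Phi(M_t,E_t,F_t)\bigr]\le\frac{\Delta}{\eta T}+\frac L2e^{2\eps}\eta\bar a^2.
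\end{equation}
Let $\mathcal G=\{\tau>t_0+T\}$. Since $\Phi\ge0$, we may replace $\mathbf 1_{t<\tau}$ by $\mathbf 1_{\mathcal G}$ in~\eqref{eq:descent}.

\emph{Step 2: Theorem~\ref{thm:finite}.}
Take $\eps=1$. The condition on $T$ gives~\eqref{eq:slow}. Theorem~\ref{thm:main} with failure probability $\delta/T$, followed by a union bound, gives $\Prob(\mathcal G)\ge1-\delta$. The right side of~\eqref{eq:descent} equals $(1+e^2/2)a_1\sqrt{L\Delta/T}$. Lemma~\ref{lem:global} then proves the claim with $C_0=320e^2(1+e^2/2)$.

\emph{Step 3: Theorem~\ref{thm:sharp}.}
Choose $\gamma'<\gamma$ with $\sqrt N/\gamma'<\bar\sigma$, and take $r,\eps$ from Lemma~\ref{lem:local}. Decrease $\eps$ so that $\eps\le1$ and $e^{2\eps}\sqrt N/\gamma'<\bar\sigma$.

For large $T$, the prescribed $\alpha$, $t_0$ and $\eta$ satisfy~\eqref{eq:slow} and the conditions of Theorem~\ref{thm:main} with failure probability $T^{-2}$. Hence $\Prob(\mathcal G)\ge1-1/T$. Lemma~\ref{lem:local} and~\eqref{eq:descent} now give, for the actual run,
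\[
\frac1T\sum_t\E\min\{\|M_t\|_F^2,r^2\}\le\frac{e^{2\eps}\sqrt N}{\gamma'}\sqrt{\frac{2L\Delta}{T}}+\frac{r^2}{T}.
\]
For large $T$, this is at most $\bar\sigma\sqrt{2L\Delta/T}$.
\end{proof}

\end{document}
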